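# The Sample Cost of Discovering Two Classes and Their Genes from Expression Ranks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many samples it takes to discover two hidden, equally frequent classes from expression ranks when nothing is known about the distributions. Genes are assumed independent within each class, with arbitrary continuous distributions, and sample sizes are Poisson. Call a panel of genes *n-solvable* if, with $n$ samples, some rank method that knows the distributions can approximately find the classes, and each gene can be told from noise once the classes are given. Suppose the data contain a sufficiently large constant number of disjoint $n$-solvable panels among any number of other genes. We show that maximizing one fixed multiscale color-change score finds the classes, up to any fixed error, from $n^{3/2}$ samples. A polynomial-time algorithm does so from $n^{5/2}$ samples. Both bounds hold up to logarithmic factors in the numbers of genes and samples. A follow-up test reports each panel gene with high probability and no noise gene. No method can improve the exponent $3/2$, and no statistical query algorithm with polynomially many queries can improve the exponent $5/2$.

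## INTRODUCTION

Finding unknown classes of samples, together with the genes that define them, is a basic task in expression analysis [2]. Mumey, Showe and Showe [14] proposed GENEPART, which seeks a partition whose colors change rarely when the samples are sorted by selected genes. Their count is the runs statistic of Wald and Wolfowitz [17], and it uses only ranks. They left open how to judge the significance of an optimized partition.

Sharp limits for clustering with feature selection are known for Gaussian mixtures [10, 13]. Hall and Zhou [7] studied mixtures with arbitrary independent coordinates, and Chen et al. [4] recover classes from rankings whose mean features differ. Closest in spirit is the work of Acharya et al. [1], from whom we take the idea of competing with a method that knows the distributions but must respect a symmetry. For labeled discrete data they showed that about $n^{3/2}$ samples match $n$, and that $n^{7/6}$ may be needed. We know of no such result for unlabeled classes with gene selection.

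We ask whether one fixed method can find every class structure that any rank method could find. For two equally frequent classes with conditionally independent genes it can, at the price of a constant factor in informative genes and a larger sample. Up to logarithms, the sample grows from $n$ to $n^{5/2}$ in polynomial time (Theorem 1) and to $n^{3/2}$ by exhaustive search (Theorem 2). We also bound the best score attainable in pure noise, and give a gene test that remains valid after the search (Theorem 3). Theorem 4 shows that $3/2$ is optimal for all methods and that $5/2$ cannot be lowered in the statistical query model. No smoothness, moment or shape condition is imposed.

The main step is to show that ranks cannot hide much information. Whatever a gene's ranks reveal about the classes must appear in a short list of local patterns. After the definitions and algorithms we prove this statement. We then derive the two upper bounds and finish with the lower bounds.

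## DEFINITIONS

An experiment "with $N$ samples" has $N'\sim\mathrm{Poisson}(N)$ samples with independent fair labels $\sigma_i=\pm1$. Given the labels, all values of the $m$ genes are independent, and gene $g$ has a continuous distribution $F_{g,\sigma_i}$. A gene is *noise* if $F_{g,+}=F_{g,-}$. A *rank method* sees only the order of the samples within each gene. The *error* of a labeling $y$ is the fraction of wrong labels, minimized over $y$ and $-y$.

Put $L=\ln(mN)$. The letters $c,C$ denote positive absolute constants that may change from line to line. We take $N$ large, and $o(1)$ means $N\to\infty$, uniformly in $n$, $m$ and the distributions.

The *color sequence* $w_g(y)$ lists the labels $y_i$ in the order given by gene $g$. The *rank information* $K_n(g)$ is the Kullback–Leibler divergence of the law of $w_g(\sigma)$, with $n$ samples, from its law for a noise gene. Clearly $K_n\le n\ln 2$. Splitting a sequence at random into $t$ subsequences shows that $K_{tn}\ge tK_n$ for integers $t$. We call $g$ *informative* if $K_n(g)\ge1/5$. Our hypothesis is

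$$H(n,A):\qquad \sum_{g\text{ informative}}K_n(g)\ \ge\ An .$$

A nonempty panel of genes is *$n$-solvable* if both of the following are possible with $n$ samples and full knowledge of the distributions.

1. A rank method applied to the panel has error at most $1/4$ with probability at least $2/3$.
2. For each gene in the panel, a rank test given the true labels distinguishes it from noise with both error probabilities at most $1/3$.

**Lemma 1:** Every gene of an $n$-solvable panel is informative, and the panel has total rank information at least $cn$. Hence $CA$ disjoint $n$-solvable panels imply $H(n,A)$.

**Proof:** Pinsker's inequality gives $K_n(g)\ge2/9$, which also settles the second claim for bounded $n$. The joint law of labels and panel ranks has divergence $\sum_gK_n(g)$ from the law in which the panel is noise. Under the latter law, error at most $1/4$ has probability at most $2\mathbb Ee^{-N'/8}\le2e^{-n/9}$. Data processing gives

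$$\sum_gK_n(g)\ge\tfrac23\left(n/9-\ln2\right)-\ln2. \qquad\blacksquare\tag{1}$$

For a $\pm1$ sequence $w$, an interval $I$ of $\ell$ positions and $0<q\le1$, define

$$Z(I,q)=\sum_{i<j\text{ in }I}q(1-q)^{j-i-1}w_iw_j .$$

For $q=1$ this is $\ell-1$ minus twice the number of color changes. In general, keep each position with probability $q$. Then $qZ$ is the expected number of equal neighbors minus the expected number of color changes. Define

$$\operatorname{score}(w)=\max\sum_{I}\left(s_IZ(I,q_I)-s_I^2q_I\ell_I-L^2\right).$$

The maximum is over families of disjoint intervals, including the empty family, with $s_I,q_I$ powers of two in $[1/N,1]$. If $N'\notin[N/2,2N]$, an exponentially unlikely event, we set all scores to zero. A labeling is *balanced* if $|\sum y_i|\le\sqrt{LN'}$. The true labeling is balanced with probability $1-o(1)$.

**MULTISCALE GENEPART PROBLEM**

*Input:* The ranks of the samples in each of the $m$ genes.

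*Output:* A balanced labeling $y$ maximizing $\Psi(y)=\sum_g\operatorname{score}(w_g(y))$.

## ALGORITHM

The score of one sequence is computed in polynomial time by dynamic programming. We maximize $\Psi$ by exhaustive search.

Our polynomial-time method is a form of co-training [3] with a spectral start. Set aside five batches of $M=\lfloor N/(5L)\rfloor$ samples. Let $B$ be the largest power of two at most $M/L^2$. Use batch 1 to cut each gene's range into $B$ cells holding equally many batch points, up to rounding. Identify these cells with the $B$ equal subintervals of $[0,1]$. Every Haar function with support of length at least $2/B$ can then be evaluated from ranks.

A *window* is a run of $D$ consecutive dyadic intervals of a common width $w\ge1/B$. Its *feature vector* lists their indicators, multiplied by $w^{-1/2}$. We estimate covariances from the products $\frac12(a-a')(b-b')^{\mathsf T}$ over disjoint pairs of samples.

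Let $\xi$ be a real function of a sample. The routine Learn$(\xi,G,t)$ estimates the covariance of $\xi$ with every available Haar function of every gene in $G$, using a median of $\lceil CL\rceil$ means. It discards estimates smaller than $t$ in absolute value. It returns the linear combination of Haar functions whose coefficients are the remaining estimates, scaled to have unit sum of squares.

**Seed and Learn Algorithm**

```
1. for every two windows in different genes {             (batch 2)
     estimate the cross-covariance matrix of their features
     seed = inner product of the first feature vector
            with the top left singular vector
   }
2. for every seed, each of ceil(L) random splits of the genes
   into G1, G2, G3, and all powers of two t1, t2, t3 in [1/N, m] {
     f1 = Learn(seed, G1 without the seed's gene, t1)     (batch 3)
     f2 = Learn(f1, G2, t2);  f3 = Learn(f1, G3, t3)      (batch 4)
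     y2, y3 = signs of f2, f3 after subtracting means     (batch 5)
   }
3. on the remaining samples, choose the pair (y2, y3)
   with the largest absolute empirical covariance
4. return y2, flipping the fewest labels that make it balanced
```

Finally, the *gene test* runs either method without gene $g$, obtains a labeling $y$, and reports $g$ if $\operatorname{score}(w_g(y))>0$. None of these procedures needs to know $n$.

## RANK INFORMATION

Fix a gene, and transform its values by $n(F_++F_-)/2$. With $N$ samples, the values become a Poisson process of rate $\lambda=N/n$ on $[0,n]$. Given the positions, the colors are independent with means $h(x)$, where $|h|\le1$. Set $h=0$ outside $[0,n]$.

Let $\psi_{b,j}(x)=b^{-1/2}\psi(x/b-j)$, for $b\in2^{\mathbb Z}$ and $j\in\mathbb Z$, be an orthonormal basis of $L^2(\mathbb R)$. We take $\psi$ continuously differentiable, supported on a bounded interval, and of integral zero [5]. Write $c_Q=\langle h,\psi_Q\rangle$. The *energy* of a set of coefficients is their sum of squares.

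A *block* is a set of $D$ consecutive wavelets that meet $[0,n]$ and have one scale $b\in[n^{-1/2},n^2]$. We write $E$ for its energy. A *level* is a maximal block. Always $D\le C(1+n/b)$. Put $\kappa=n^{-1/4}L^{-3}$.

**Lemma 2:** Suppose $n\le N$, $K=K_n(g)\ge L^4$ and $0<\tau\le\kappa/L$. Then at least one of the following holds.

- (a) The coefficients with $c_Q^2\ge\tau$ and scale in $[n^{-1/4},n^2]$ have energy at least $cK$.
- (b) There are at least $cK/L$ blocks of scale at least $n^{-1/4}$, with nonoverlapping supports inside $[0,n]$, each with $E\ge\frac14\max(\kappa\sqrt D,\kappa^2/\tau)$.
- (c) A level of scale $b\in[n^{-1/2},n^{-1/4})$ has $E\ge cK/(Lb)^2$.

We need two preliminary estimates. For an interval $J$ and a function $u$ with $|u|\le1$, let $P_u$ be the law of the color sequence on $J$, at rate one, with color means $u$. This is a continuous form of the random subsequence model [9].

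**Lemma 3:** If $|J|=1$ and $|u|\le1/2$, then $\mathrm{KL}(P_h\|P_u)\le C\|h-u\|_*^2$. Here $\|f\|_*$ is the supremum of $\int_Jf\varphi$ over all $\varphi$ with $|\varphi|,|\varphi'|\le1$.

**Proof:** For a sequence $w$ of length $k$,

$$P_h(w)=e^{-1}2^{-k}\int_{x_1<\dots<x_k}\prod_i(1+w_ih(x_i))\,dx .$$

Replace $h$ by $u$ one factor at a time. Each difference is the integral of $h-u$ against a product of two iterated integrals. This product and its derivative are bounded by $C^k/k!$. Thus $|P_h(w)-P_u(w)|\le C^k\|h-u\|_*/k!$, whereas $P_u(w)\ge e^{-1}4^{-k}/k!$. Summing over $w$ bounds the $\chi^2$ divergence, which dominates KL. $\blacksquare$

**Lemma 4:** Let $J\subseteq[0,n]$. Let $u$ be a combination of wavelets that meet $J$ and have scales in $[n^{-1/4},n^2]$. Suppose that $|u|\le1/2$ and that the coefficients of $u$ have energy at most $\kappa\sqrt D$ on every block. Then $\ln\mathbb E_{P_0}(P_u/P_0)^2\le CL$.

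**Proof:** Let $X_1<X_2<\cdots$ be a rate-one Poisson process started at any point, which we translate to $0$. Let $p_i$ be the Gamma density of $X_i$. For a function $v$, let $\Gamma^v_{ij}=\mathbb Ev(X_i)v(X_j)$. We first show that the Frobenius norm of $\Gamma^u$ is small.

Let $v$ be the part of $u$ at one scale $b$, and let $V$ be its compactly supported primitive. Supports at one scale have bounded overlap, so for every interval $I$,

$$\int_I\left(v^2+V^2/b^2\right)\le C\kappa\sqrt{1+\min(|I|,n)/b}.\tag{2}$$

Put $\alpha_i=\Gamma^v_{ii}$. Since $\sum_ip_i=1$, we have $\sum_i\alpha_i\le C\kappa\sqrt{1+n/b}$. For $b\ge\sqrt n$ this trace bound gives $\|\Gamma^v\|_F\le CL^{-3}$. Assume now that $b<\sqrt n$.

The weight $\sum_{j=i}^{i+k}p_j$ is at most one and has integral $k+1$. It is unimodal, because its derivative is $p_{i-1}-p_{i+k}$, with $p_0=0$. Apply (2) to its superlevel sets and use Jensen's inequality. For $k\ge\max(1,b)$ this gives $\sum_{j=i}^{i+k}\alpha_j\le C\kappa\sqrt{k/b}$, and hence

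$$\sum_i\sum_{j=i}^{i+k}\alpha_i\alpha_j\le CL^{-6}\sqrt k/b.\tag{3}$$

The same bound holds with $\alpha_j$ replaced by $\alpha'_j=\mathbb EV(X_j)^2/b^2$.

For $k\ge3$ we have $\int(p_k')^2/p_k=1/(k-2)$. Integration by parts and Cauchy–Schwarz therefore give

$$(\Gamma^v_{i,i+k})^2\le\alpha_i\,\alpha'_{i+k}\,b^2/(k-2).$$

By (3), the lags between $k$ and $2k$ contribute at most $CL^{-6}b/\sqrt k$ to $\|\Gamma^v\|_F^2$. So all lags of at least $3\max(1,b^2)$ contribute at most $CL^{-6}$.

For the shorter lags use $(\Gamma^v_{ij})^2\le\alpha_i\alpha_j$. If $b\ge1$, then (3) bounds their contribution by $CL^{-6}$. If $b<1$, it suffices to bound $\sum\alpha_i^2$. The density $p_i$ is unimodal with maximum at most $Ci^{-1/2}$, so the superlevel argument gives $\alpha_i\le C\kappa i^{-1/4}b^{-1/2}$. By Jensen's inequality, $\sum_ii^{-1/4}p_i(x)\le\min(1,x^{-1/4})$. Applying (2) on dyadic ranges of $x$ gives $\sum_i i^{-1/4}\alpha_i\le C\kappa n^{1/4}b^{-1/2}$. Thus

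$$\sum\alpha_i^2\le C\kappa^2n^{1/4}/b\le CL^{-6}.$$

Every scale therefore has $\|\Gamma^v\|_F\le CL^{-3}$. There are at most $CL$ scales, so $0\preceq\Gamma^u\preceq CL\sum_v\Gamma^v$. Hence $\|\Gamma^u\|_F\le C/L$.

Now take two independent processes $X,X'$ with arbitrary starting points, and put $S_k=\sum_{i\le k}u(X_i)u(X'_i)$. Cauchy–Schwarz for the two matrices gives $\mathbb ES_k^2\le\delta:=C/L^2$. We use the stopping argument of John and Nirenberg [11]. Stop when $|S_i|$ first exceeds $2$. By the Markov property,

$$(1-\delta)\Pr\left(\max_{i\le k}|S_i|>2\right)\le\Pr(|S_k|>1)\le\delta .$$

Increments are at most one, so iteration gives $\Pr(\max_{i\le k}|S_i|>3j)\le(2\delta)^j$. Consequently $\mathbb Ee^{4S_k}\le C$ for all $k$.

Start both processes at the left end of $J$, and let $\pi_k$ be the probability that $J$ contains $k$ points. Averaging over the colors and applying Hölder's inequality gives

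$$\mathbb E_{P_0}(P_u/P_0)^2\le\sum_k\pi_k^{-1}\,\mathbb E\left[e^{S_k};\text{ both processes have $k$ points in }J\right]\le C\sum_k\sqrt{\pi_k}\le C(n+1).\qquad\blacksquare$$

**Proof of Lemma 2:** Write $h=h_1+h_2+u$. The part $u$ contains the coefficients with $c_Q^2<\tau$ and scale in $[n^{-1/4},n^2]$. The part $h_2$ contains all scales below $n^{-1/4}$, and $h_1$ contains the rest. Any partial sum of $u$ is bounded by $C\sqrt{\tau n^{1/4}}\le1/2$.

Scales above $n^2$ have energy at most $C$. So $\|h_1\|^2$ is at most $C$ plus the energy in (a). Let $E_b\le n$ be the energy at scale $b$, and let $F$ be the primitive of $h_2$ obtained termwise. Then $\|F\|\le C\sum_{b<n^{-1/4}}b\sqrt{E_b}$, which gives

$$\|F\|^2\le C+CL^2\max_{n^{-1/2}\le b<n^{-1/4}}b^2E_b .$$

Choose a shift of the unit grid for which the sum of $F^2$ over the grid points is at most $\|F\|^2$. Integration by parts shows that the sum of $\|h-u\|_*^2$ over the unit cells is at most $C(\|h_1\|^2+\|F\|^2)$.

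Scan the cells inside $[0,n]$ from left to right. Grow a run $J$, possibly empty, as long as the part of $u$ made of wavelets meeting $J$ satisfies the block condition of Lemma 4. When the next cell would violate the condition, set that cell aside and start a new run after it. Let $R$ be the number of cells set aside.

Each violation gives a block whose wavelets meet the union of $J$ and the next cell, and on which $u$ has energy greater than $\kappa\sqrt D$. Remove the boundedly many wavelets at its ends that extend outside this union. This loses at most $C\tau\le\kappa/2$. On the remaining block, $u$ has energy at least $\kappa\sqrt D/2$ and at most $D\tau$, so at least $\kappa^2/(4\tau)$. We obtain $R$ blocks as in (b).

The whole color sequence is a concatenation of independent pieces, so $K$ is at most the sum of their divergences. Each cell set aside, and each of the two end fragments, contributes at most $\ln2$. On a run $J$, the variational formula for KL gives

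$$\mathrm{KL}(P_h\|P_0)\le2\,\mathrm{KL}(P_h\|P_u)+\ln\mathbb E_{P_0}(P_u/P_0)^2 .$$

Apply Lemma 3 cell by cell to the first term and Lemma 4 to the second. Then

$$K\le C\left(\|h_1\|^2+\|F\|^2+L(R+1)\right).$$

Since $K\ge L^4$, one of (a), (b), (c) follows. $\blacksquare$

**Convention:** In the proofs of Theorems 1–3 we replace $n$ by $\lceil5L^4\rceil n$, keeping the same informative genes. By superadditivity each of them now has $K\ge L^4$, and their total is still at least $An$. Also $n\ge L^4$. We use Lemma 2 with

$$\tau_1=n^{-1/4}L^{-4}\qquad\text{and}\qquad\tau_2=n^{-1/2}L^{-8}.$$

## COMPUTATIONAL COMPLEXITY

**Theorem 1:** For every $\varepsilon>0$ there is $A$ such that the following holds. Under $H(n,A)$, with $N\ge n^{5/2}L^{30}$ samples, Seed and Learn has error at most $\varepsilon$ with probability $1-o(1)$. Its running time is polynomial in $m$ and $N$.

**Proof:** There are polynomially many windows, seeds and candidates. It remains to show that some candidate is good and that step 3 chooses a good one.

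Rescale $[0,n]$ to $[0,1]$, which divides all energies by $n$. We write $e$ for rescaled energies. Put $\nu=n/\tau_1=n^{5/4}L^4$. After the convention, $M\ge L^7\nu^2$.

Call a block *admissible* if $D\le\nu^2e^2$. Lemma 2 gives two facts about each informative gene.

- **(F1)** It has disjoint admissible blocks of total energy at least $cK/\nu$.
- **(F2)** Its coefficients with square at least $cn^{-2}L^{-8}$, in the scales used for blocks, have energy at least $cK/n$.

For (F1) use $\tau_1$, treating each coefficient in case (a) as a block. For (F2) use $\tau_2$. In cases (b) and (c) of the latter, keep the coefficients whose square is at least $e/(2D)$, since these carry half of a block's energy.

*Passing to Haar functions.* With probability $1-o(1)$, every cell of every gene has probability between $1/(2B)$ and $2/B$. Condition on this. Let $\phi$ be the piecewise linear map that sends a gene's cells to equal intervals. Its slopes lie in $[1/2,2]$. Put $\tilde h=(h\circ\phi^{-1})(\phi^{-1})'$. Then $|\tilde h|\le2$, and in the new coordinate each class has density at most $4$. For a Haar function $H$ we have $\mathbb E\sigma H=\gamma_H:=\langle\tilde h,H\rangle$.

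Suppose that some wavelet coefficients, each at least $t$ in absolute value, have energy $e$. We claim that

$$\sum_{|\gamma_H|\ge ct}\gamma_H^2\ge ce.\tag{4}$$

Let $f=(\sum c_Q\psi_Q)\circ\phi^{-1}$, with the sum over these wavelets. Then $\|f\|^2\le2e$ and $e=\sum_H\gamma_H\langle f,H\rangle$. For one wavelet of scale $\beta$, the absolute values of its Haar coefficients of width $w$ sum to at most $C\min(w/\beta,\beta/w)^{1/2}$. Hence $\sum_H|\langle f,H\rangle|\le C\sum|c_Q|\le Ce/t$. The terms with $|\gamma_H|<ct$ contribute at most $e/2$, and Cauchy–Schwarz proves (4).

Next, a block of size $D$ and energy $e$ gives a run of $D'$ dyadic intervals on which the averages of $\tilde h$ have energy $e'$, with

$$e'\ge ce,\qquad D'/e'\le CD/e.\tag{5}$$

To see this, form $f$ from the block, and let $w_0=\min(1,\beta)$, rounded down to a power of two. Cover the support of $f$ by $CD$ dyadic intervals of width $w_0$. Let $e_k$ be the energy of the averages of $\tilde h$ over their subintervals of width $2^{-k}w_0$. Since $\|f'\|^2\le Ce/w_0^2$, the Haar details of $f$ at that width have norm at most $C2^{-k}\sqrt e$. Thus $e\le C\sqrt e\sum_{k\ge0}2^{-k}\sqrt{e_k}$. Some $k$ has $e_k\ge c2^ke$, which proves (5).

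*The seed.* For each informative gene let $e_g$ be the largest energy of an admissible block, capped at $L^{-3}$. A level with energy at least $L^{-3}$ is admissible. By (F2), a gene below the cap therefore has $K\le Cn/L^2$.

Group the genes into at most $CL$ dyadic ranges of $e_g$. Let $(e_*/2,e_*]$ be the highest range containing two genes, and ignore the genes above it. There is at most one ignored gene per range, so their total information is at most $n+Cn/L\le2n$. The same count shows that the required range exists when $A>2$.

Every admissible block of a remaining gene satisfies

$$D/e\le\nu^2e_*.\tag{6}$$

For $e\le L^{-3}$ this is admissibility. For larger $e$ it follows from $D\le Cn^{3/2}$ and $e_*=L^{-3}$.

By (5) and (6), two genes in the chosen range have runs with $e'_i\ge ce_*$ and $D'_i/e'_i\le C\nu^2e_*$. Their widths satisfy $1/w_i\le4D'_i/e'_i\le B$, so both are windows. Functions $a,b$ of disjoint sets of genes satisfy

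$$\operatorname{Cov}(a,b)=(\mathbb E\sigma a)(\mathbb E\sigma b).\tag{7}$$

The cross-covariance of these windows is therefore $\mu_1\mu_2^{\mathsf T}$, where $\|\mu_i\|^2=e'_i$.

We use the matrix Bernstein inequality [16]. Take $k$ independent copies of a random matrix $X$ with dimensions at most $N$, with $\|X\|\le R$, and with $\|\mathbb EXX^{\mathsf T}\|,\|\mathbb EX^{\mathsf T}X\|\le V$. Their average is within $C(\sqrt{VL/k}+RL/k)$ of $\mathbb EX$ with probability $1-o(1)$. Here $k=\lfloor M/2\rfloor$, $V\le C\max D'_i$ and $R\le C(w_1w_2)^{-1/2}$. Relative to $\sqrt{e'_1e'_2}$, the error is at most $C\sqrt{L\nu^2/M}=o(1)$. The seed $\xi$ from these windows thus has $(\mathbb E\sigma\xi)^2\ge ce_*$.

*Learning.* Call $\xi$ a *predictor* if its variance within each class is at most $4$, and call $r^2=(\mathbb E\sigma\xi)^2$ its *strength*. Seeds and outputs of Learn are predictors, by the density bound and conditional independence. Their strengths are at most $4m$.

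Suppose that the predictor $\xi$ does not depend on the genes in $G$. By (7), Learn estimates the numbers $r\gamma_H$ from terms with variance at most $C(1+r^2)$. With probability $1-o(1)$, all its estimates are accurate to within $\Delta=C\sqrt{L(1+r^2)/M}$.

Choose the threshold $t\in[2\Delta,4\Delta)$. For each retained estimate, the ratio of $r\gamma_H$ to the estimate lies in $[1/2,3/2]$. Every available coefficient with $|r\gamma_H|\ge5\Delta$ is retained. Unavailable coefficients have $\gamma_H^2\le4/B$. So the output has strength at least

$$\frac19\sum_{g\in G}\ \sum\left\{\gamma_H^2:\ \gamma_H^2\ge\frac{CL^2}{M\min(1,r^2)}\right\}.\tag{8}$$

Each gene has $K\le n$. For large $A$, Chebyshev's inequality shows that a random split gives all three groups information at least $An/6$ with probability at least $1/2$. With probability $1-o(1)$ one of our splits does so. Fix it.

Consider the genes of $G_1$ other than the ignored genes and the seed's gene. Their total information is at least $n$. By (F1) and (6), each has energy at least $cK/\nu$ on coefficients with square at least $1/(2\nu^2e_*)$. Now (4) and (8) show that $f_1$ has strength at least $cn/\nu=cn^{-1/4}L^{-4}$.

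In the second round, the threshold in (8) is at most $Cn^{-9/4}L^{-9}$. By (F2) and (4), both $f_2$ and $f_3$ have strength at least $cA$. Chebyshev's inequality shows that, with probability $1-o(1)$, the resulting classifiers $y_2$ and $y_3$ each have error at most $C/A$.

*Selection.* By Hoeffding's inequality, the empirical covariances and errors of all $e^{O(L)}$ candidates are within $o(1)$ of their expectations, with probability $1-o(1)$. By (7), the chosen classifier has $|\mathbb E\sigma y_2|\ge1-C/A-o(1)$. The batches contain an $o(1)$ fraction of the samples, and balancing at most doubles the error. Taking $A=C/\varepsilon$ completes the proof. $\blacksquare$

## STATISTICAL SIGNIFICANCE

We first show that the true labeling scores well, and then that no distant labeling can match it.

**Lemma 5:** Under the convention, suppose $\lambda=N/n\ge\sqrt nL^{12}$. Each informative gene has a nonempty deterministic family of nonoverlapping intervals in $[0,n]$, with parameters $s,q$ and numbers $\eta\ge cL^3$, such that $\sum\eta\ge c\lambda K$. For each interval, with probability at least $1-C/L^3$, its samples satisfy

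$$sZ\ge c\eta\qquad\text{and}\qquad sZ\ge4(s^2q\ell+L^2)\tag{9}$$

under the true labeling.

**Proof:** For an interval $I$ and a scale $b$, put $f=h1_I$ and

$$\mathcal E(I,b)=\frac1{2b}\iint f(x)f(x')e^{-|x-x'|/b}\,dx\,dx'=\frac1{2\pi}\int\frac{|\hat f(\omega)|^2}{1+b^2\omega^2}\,d\omega .$$

Cauchy–Schwarz gives

$$\langle f,\varphi\rangle^2\le\mathcal E\cdot(\|\varphi\|^2+b^2\|\varphi'\|^2).\tag{10}$$

Set $q=1/(\lambda b)$, $z=\lambda\mathcal E$, $v=|I|/b$ and $\eta=\min(z,z^2/v)$. Rounding $q$ to a power of two changes these quantities only by constant factors.

To find the intervals, apply Lemma 2 with $\tau_2$. For a block, take $I$ to be its support within $[0,n]$, and put $\varphi=\sum c_Q\psi_Q$ in (10). This gives $\mathcal E\ge cE$, so $\eta\ge c\min(\lambda E,\lambda^2E^2/D)$. In case (b), each block has $\eta\ge c\lambda L^2$. In case (c), $E\ge cK$ and $E^2/D\ge cKn^{-1/4}$, so $\eta\ge c\lambda K$. Both cases give the required sum.

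In case (a), suppose there are $k$ coefficients, with energy $E\ge\max(cK,k\tau_2)$. Let $x_1$ be the right end of the support of $\psi$. Then $\psi=\int\psi'(x)1_{[x,x_1]}\,dx$, so $\psi$ is the mean of a random multiple of an interval indicator, with bounded norm. Replace the $k$ wavelets independently in this way. This produces a step function $\varphi$ with $\mathbb E\langle h,\varphi\rangle=E$ and $\mathbb E\|\varphi\|^2\le CE$.

The jumps of $\varphi$ cut $[0,n]$ into at most $2k+1$ intervals. For every real $t$,

$$\sum_I\frac{(\int_Ih)^2}{|I|}\ge2t\langle h,\varphi\rangle-t^2\|\varphi\|^2 .$$

Taking expectations with $t=1/C$ shows that the left side is at least $cE$ for some such partition. On each interval take $b=|I|$, and use a trapezoid equal to one on $I$ in (10). Then $\sum z\ge c\lambda E\ge ckL^4$. Discarding the intervals with $z<L^3$ loses at most $3kL^3$, and the others have $\eta=z$.

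In all three cases $1/\lambda\le b\le n$, so $q$ is in the allowed range.

It remains to pass to the samples. The number of points between $x$ and $x'$ is Poisson, which gives $\mathbb EZ=z$. We use the Poisson Poincaré inequality [12]: the variance of a functional is at most the integral, against the intensity, of the expected squared effect of adding one point.

Adding a point of color $w$ at $x$ changes $Z$ by $w(Y^-+Y^+)-Y^-Y^+$. Here $Y^\pm$ is the sum of $q(1-q)^{j-1}$ times the color of the $j$-th point of $I$ on that side of $x$. We have $|Y^\pm|\le1$. The mean of $Y^\pm$ is the convolution of $f$ with a one-sided exponential density, so it has squared norm $\mathcal E$.

Adding a point beyond $j$ others changes $Y^\pm$ by at most $2q(1-q)^j$. The Poincaré inequality gives $\operatorname{Var}Y^\pm\le4q$, and then $\operatorname{Var}Z\le C(z+v)$. Thus $Z\ge z/2$ and $q\ell\le2v$, except with probability $C/\eta$. Let $s$ be the largest power of two at most $\min(1,z/v)/32$. Then $s\ge1/N$, and (9) follows. $\blacksquare$

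**Lemma 6:** Let $w\in\{\pm1\}^\ell$. Let $w'$ have independent $\pm1$ entries with means $rw_i+d$, where $|r|\le1$. For $|t|\le c$,

$$\ln\mathbb E\,e^{t(Z(w')-r^2Z(w))}\le C\left(t^2q\ell+t^2r^2Z(w)_++d^2\ell\right).$$

**Proof:** Write $Z(w)=w^{\mathsf T}\Omega w$, with $\Omega$ symmetric and zero on the diagonal. Then $\|\Omega\|_F^2\le q\ell$. The Toeplitz symbol of $\Omega$ is $q\operatorname{Re}[e^{i\theta}/(1-(1-q)e^{i\theta})]$, which lies in $[-q,1]$. Hence $\Omega^2\preceq(1-q)\Omega+qI$, and $\|\Omega w\|^2\le Z(w)_++q\ell$.

Write $w'=\mu+\xi$, with $\mu$ the mean. The Hanson–Wright bound [15] gives $\mathbb Ee^{t\xi^{\mathsf T}\Omega\xi}\le e^{Ct^2\|\Omega\|_F^2}$ for independent bounded centered entries and $|t|\le c/\|\Omega\|$. Hoeffding's lemma gives $\mathbb Ee^{t\mu^{\mathsf T}\Omega\xi}\le e^{Ct^2\|\Omega\mu\|^2}$, where $\|\Omega\mu\|^2\le2r^2\|\Omega w\|^2+2d^2\ell$. Finally,

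$$|t|\,|\mu^{\mathsf T}\Omega\mu-r^2Z(w)|\le t^2r^2\|\Omega w\|^2+2d^2\ell .$$

Combine these bounds by Cauchy–Schwarz. $\blacksquare$

To apply this lemma, condition on balanced labelings $\sigma$ and $y$, with $y$ independent of gene $g$ given $\sigma$. Condition also on $w=w_g(\sigma)$. Let $d\pm r$ be the averages of $y$ over the two true classes. Then $d^2N'\le4L$, and $r=\langle y,\sigma\rangle/N'+o(1)$.

Within each class the samples are in random order. So $w_g(y)$ has the law of $w'$ conditioned on its two class sums being equal to their means. An integer mean is a mode of the binomial distribution, so this event has probability at least $(N'+1)^{-2}$. Lemma 6 therefore applies to $w_g(y)$, jointly on disjoint intervals, with $d^2\ell$ replaced by $L$. For a noise gene the same argument applies with $r=0$.

**Theorem 2:** There is an absolute constant $C_0$ with the following properties.

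1. If all genes are noise, then $\Pr(\max_y\Psi(y)>C_0N)\le e^{-N}$, the maximum being over balanced labelings.
2. Fix $0<\varepsilon<1/2$ and put $A=C/\varepsilon^2$. Under $H(n,A)$, with $N\ge n^{3/2}L^{30}$ samples, with probability $1-o(1)$ the optimum exceeds $C_0N$ and every maximizer has error at most $\varepsilon$.

**Proof:** A *system* is a set of tuples $(g,I,q,s)$ whose intervals are disjoint within each gene. There are at most $e^{3L}$ tuples and at most $4^N$ labelings.

Condition on $\sigma$ and all true color sequences. Write $Z$ and $Z'$ for a tuple's statistic under $\sigma$ and $y$. Fix a small $\gamma>0$, and apply Lemma 6 with $t=\gamma s$. For each system $\mathcal S$ and balanced $y$, the inequality

$$\sum_{\mathcal S}s(Z'-r^2Z)\le\sum_{\mathcal S}\left(C\gamma s^2(q\ell+r^2Z_+)+CL/\gamma\right)+3N/\gamma\tag{11}$$

fails with probability at most $e^{-3N-4L|\mathcal S|}$. Summing over systems and labelings shows that (11) holds for all of them, except with probability $e^{-N}$.

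For pure noise we may take $r=0$. With $C\gamma\le1$, inequality (11) gives $\Psi(y)\le3N/\gamma$. This proves the first claim.

For the second claim, Lemma 5 applies after the convention. The expected total $\eta$ of the intervals that fail (9) is at most a fraction $C/L^3$ of the whole. By Markov's inequality, $\Psi(\sigma)\ge cAN$ with probability $1-o(1)$.

If $y$ has error greater than $\varepsilon$, then $r^2\le1-\varepsilon$. Choose $\gamma$ so that $C\gamma=\varepsilon/2$ in (11). For large $N$, every system has value under $y$ at most

$$(1-\varepsilon/2)\sum_{\mathcal S}\left(sZ_+-s^2q\ell-L^2\right)+CN/\varepsilon\ \le\ (1-\varepsilon/2)\Psi(\sigma)+CN/\varepsilon .$$

This is less than $\Psi(\sigma)$ when the constant in $A$ is large enough. $\blacksquare$

**Theorem 3:** For either method, the gene test reports some noise gene with probability at most $1/N$, whatever the distributions. Under the hypotheses of Theorem 1 or Theorem 2 for that method, with $A$ a sufficiently large constant, each informative gene is reported with probability $1-o(1)$.

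**Proof:** The labeling $y$ is computed without $g$, so it is independent of that gene given $\sigma$. For a noise gene, Lemma 6 with $r=0$ shows that $sZ'-s^2q\ell>L^2$ has probability at most $e^{CL-cL^2}$. A union bound over tuples proves the first claim.

Removing an informative gene leaves $H(n,A-1)$ true. So $r^2\ge3/4$ with probability $1-o(1)$. By Lemma 5, with probability $1-o(1)$ some tuple of this gene satisfies (9). Apply Lemma 6 to it with $t=-\gamma s$, where $\gamma$ is a small constant. With probability at least $1-e^{-L}$,

$$sZ'\ge sZ/2-s^2q\ell/4-CL>s^2q\ell+L^2 .\qquad\blacksquare$$

## LOWER BOUNDS

In this section $n$ has its original meaning. A statistical query algorithm chooses functions $\varphi$ of one unlabeled sample, with values in $[0,1]$. The oracle $\mathrm{VSTAT}(t)$ models access to $t$ samples [6]. It may return any number within $\max(1/t,\sqrt{\mu(1-\mu)/t})$ of $\mu=\mathbb E\varphi$.

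**Theorem 4:** Fix an integer $A\ge1$. For large $n$ there is a family of models with $m=n^4$ genes, each consisting of $A$ disjoint $n$-solvable panels and noise, such that:

1. If $n\le N\le cn^{3/2}/A$, no method has error at most $1/4$ with probability $2/3$ on every model in the family. This holds even if it sees the values and is told which genes are informative.
2. For any algorithm making at most $n^{c\ln n}$ queries to $\mathrm{VSTAT}(n^{5/2}/\ln^5n)$, there are a model in the family and valid answers for which its output classifier has expected error $1/2-o(1)$.

**Proof:** Put $D=\lfloor\delta\sqrt n\rfloor$ and $a=a_0/\sqrt n$, where $\delta$ is a small and $a_0$ a large absolute constant. Cut $[0,1]$ into $D$ equal intervals. For $\zeta\in\{\pm1\}^D$, let $h_\zeta$ equal $a\zeta_j$ on the first half of interval $j$ and $-a\zeta_j$ on its second half. The two class densities are $1\pm h_\zeta$.

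Choose a uniformly random set $G$ of $p=An$ genes, and give them independent uniform sign vectors $\zeta$. All other genes are uniform noise. Split $G$ into $A$ panels of $n$ genes.

*Each panel is $n$-solvable.* For one gene, put $v_i=\operatorname{sign}h_\zeta(i/n)$ for $i\le n$, and $v_i=0$ otherwise. Let $U=\sum_iv_iw_i$, where $w$ is the true color sequence. Extend the Poisson process of values beyond $1$. Its $i$-th point $X_i$ has mean $i/n$ and standard deviation at most $n^{-1/2}$, for $i\le n$.

Call $i\le n$ *bad* if $X_i>1$ or $\operatorname{sign}h_\zeta(X_i)\ne v_i$. At most $(2D+1)(80\sqrt n+1)$ of the points $i/n$ lie within $40/\sqrt n$ of a jump or endpoint. By Chebyshev's inequality, the expected number of bad indices is at most $n/400$ for small $\delta$.

Given the positions, $U$ has mean at least $a(n-2\,\#\text{bad})$ and variance at most $n$. Hence $U\ge an/4$ with probability at least $0.98$. For a noise gene this event has probability at most $0.01$. So each gene can be told from noise. Markov's inequality, applied to the total number of bad indices and the total absolute deviation, likewise gives $\sum_gU_g\ge an^2/4$ over a panel with probability at least $0.98$.

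To find the classes, subtract from each $v$ its mean over the observed positions. This mean is $O(n^{-1/2})$, so the change in each $U_g$ is $o(\sqrt n)$ with probability $1-o(1)$. Let gene $g$ give each sample the vote $v_{\text{rank}}$, and classify by the sign of the total vote.

Given the labels and true color sequences, a sample's votes are independent and bounded by $2$. Their total has mean $\sigma_i\sum_gU_g$ divided by twice the size of the sample's class. On the events above, with both class sizes at most $n$, this mean has the correct sign and size at least $a_0\sqrt n/10$. The misclassification probability is at most $C/a_0^2$. Markov's inequality completes the verification.

*All methods.* We use Ingster's second moment method [8]. Average over the $\zeta$'s, and compare the joint law of labels and values with pure noise. The divergence is at most

$$p\ln\mathbb E\exp\left(N\!\int h_\zeta h_{\zeta'}\right)=pD\ln\cosh(Na^2/D)\le CAN^2/n^{3/2}.$$

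By the argument for (1), success requires divergence at least $cN$. This proves the first claim.

*Statistical queries.* We follow the correlation method of [6]. For a model $\theta=(G,\zeta)$, an unlabeled sample has density $\Lambda_\theta=\mathbb E_\sigma\prod_{g\in G}(1+\sigma h_g)$. For two independent models put $Y=\sum_{g\in G\cap G'}|\langle h_g,h'_g\rangle|$. Expanding the products gives

$$\chi:=|\langle\Lambda_\theta-1,\Lambda_{\theta'}-1\rangle|\le\cosh Y-1 .$$

Always $Y\le Aa_0^2$. We have $\Pr(|G\cap G'|\ge j)\le(p^2/m)^j$. By Hoeffding's inequality, each inner product exceeds $a^2\ln n/\sqrt D$ in absolute value with probability at most $2e^{-(\ln n)^2/2}$. Thus $\chi\le Cn^{-5/2}\ln^4n\le1/(4t)$, where $t=n^{5/2}/\ln^5n$, except with probability $e^{-c\ln^2n}$.

Try answering each query with its mean $\mu_0$ under pure noise. If this answer is invalid for $\theta$, then $\Delta=\mu-\mu_0$ satisfies

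$$\operatorname{Var}_0\varphi\le\mu_0(1-\mu_0)\le\mu(1-\mu)+|\Delta|\le2t\Delta^2 .$$

Let $\alpha$ be the probability of the models for which the answer is invalid with a given sign of $\Delta$. Integrate $\Delta=\langle\varphi-\mu_0,\Lambda_\theta-1\rangle$ over those models and apply Cauchy–Schwarz. This gives

$$\frac{\alpha^2}{2t}\le\frac{\alpha^2}{4t}+\cosh(Aa_0^2)\,e^{-c\ln^2n},$$

so $\alpha\le e^{-c\ln^2n}$ after decreasing $c$. With probability $1-o(1)$, therefore, all the pure-noise answers are valid. The classifier $y$ that they produce is independent of $\theta$.

Its correlation with the label is $\langle y,O_\theta\rangle$, where $O_\theta=\mathbb E_\sigma\sigma\prod_{g\in G}(1+\sigma h_g)$. We have $|\langle O_\theta,O_{\theta'}\rangle|\le\sinh Y$, which vanishes when $G\cap G'$ is empty. Cauchy–Schwarz gives

$$\mathbb E_\theta|\langle y,O_\theta\rangle|\le\left(\sinh(Aa_0^2)\,p^2/m\right)^{1/2}=o(1).\qquad\blacksquare$$

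## DISCUSSION AND FUTURE WORK

For two equally frequent classes and conditionally independent genes, color changes counted locally and in subsamples are enough to compete with every rank method. The sample exponent is exactly $3/2$. Polynomial time achieves $5/2$, and Theorem 4 gives evidence, restricted to statistical query algorithms, that this gap is real.

Some redundancy among the informative genes is necessary. A single gene that separates the classes at its median is an $n$-solvable panel for large $n$. If it is the only informative gene, however, the unlabeled ranks have exactly the law of pure noise, and no method can pick it out. We have not tried to find the smallest sufficient number of panels.

The results are asymptotic, the logarithmic factors are large, and we report no experiments. They do not give numerical guarantees for a study of 30 samples, and they concern the multiscale score and not the original GENEPART objective. Natural next steps are several classes of unequal sizes, dependence among genes within a class, and a reduction from planted clique that supports the exponent $5/2$ for all polynomial-time algorithms.
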